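\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{microtype,lmodern,natbib,amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Individual Demand in Markets with Many Consumers and an Unknown Pricing Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what consumer data reveal about individual demand when there is no instrument and no model of supply. A market has $M$ consumers with independent preferences, of whom $N$ are sampled. Price may depend on all $M$ preferences in an unknown way. We find that if a price has probability bounded away from zero whatever the preferences are, then the distribution of demand at that price is identified up to an error of order $1/\sqrt{NM}$. This order is sharp for all $N\le M$. In nonparametric binary choice with $1\ll N\ll M$ we obtain the identified set to first order. It has half-width $\sqrt{\theta(1-\theta)}\log(1/\pi)/\sqrt{2NM}$, where $\theta$ is the purchase probability and $\pi$ is the frequency of the price. We also derive the minimax rate of estimation from $T$ periods. The order $1/M$ that Moon and Newey obtain from a supply model can be reached without one, but only if $N$ is proportional to $M$ and $T$ is exponential in $M$.
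\end{abstract}

\section{Introduction}

A single consumer has little effect on the price in a large market. \cite{mn} use this fact to show that panel estimates of individual demand have simultaneity bias of order $1/M$ in a market with $M$ consumers. They assume that price clears the market against a linear supply curve whose shocks are orthogonal to idiosyncratic preferences. Prices in scanner data, however, are posted by sellers whose information and objectives are not observed. We ask how much of the conclusion comes from there being many consumers and how much from the model of supply.

We find that the answer depends on the number $N$ of consumers sampled from the market, which plays no role in the bias formula of Moon and Newey. When the pricing rule is unknown, demand is identified up to an error of order
\[
1/\sqrt{NM},
\]
and this order cannot be improved. It runs from $1/\sqrt M$, when one consumer is observed, to $1/M$, when a fixed share of the market is observed. The usual estimate, average demand at the observed price, can have bias of order $1/\sqrt M$ however large $N$ is.

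We obtain these results for demand that is nonparametric and nonseparable, with heterogeneity of any dimension. The seller may observe every preference, and supply shocks may be correlated with preferences. We keep the assumption that preferences are independent across consumers, so unobserved market-wide demand shocks are ruled out. We also need an overlap condition, which says that preferences never rule out the price being studied.

The idea is that a price which responds to preferences leaves a trace in the data. Consumers who are independent before the price is set become dependent once we condition on it. A sample of $N$ consumers reveals the first $N$ conditional moments of market demand. These moments describe market demand out to about $\sqrt N$ standard deviations. That far out, a shift of $1/\sqrt{NM}$ in individual demand changes probabilities by a constant factor, and overlap limits the factor that a pricing rule can offset.

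We give three further results. With continuously distributed prices the bound holds up to a logarithm under the law of demand. In binary choice we find the exact leading constant of the identified set. Finally, we determine the best possible accuracy with $T$ periods of data, jointly in $N$, $M$ and $T$. The gain over $1/\sqrt M$ is only logarithmic in $T$, which shows how much a supply model contributes in samples of realistic length.

This paper relates to work in three areas. Simultaneity in disaggregated demand is studied by \cite{kennan} and \cite{mn}, and \cite{cdghn} appeal to the latter in estimating welfare effects from scanner data. \cite{bh} identify demand from micro data with market-level shocks, using instruments for price. \cite{gk} and \cite{qian} use uncorrelated idiosyncratic shocks to point identify linear simultaneous systems. We also exploit independence across units, but with no equation for price and no functional form for demand.

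A second literature bounds the average dependence between one decision and many independent inputs \citep{as,rz}. The $1/\sqrt M$ bound \eqref{eq:naive} below is of this known kind. \cite{hrs} show that treatments assigned to whole clusters are less sensitive to selection on unit-level variables. To our knowledge the further factor $1/\sqrt N$, obtained from the joint distribution of the sampled units, is new.

The closest work mathematically is on realizable contamination, where observations go missing with an unknown probability that is bounded away from one. \cite{ma} show that a Gaussian mean can then be estimated from $T$ observations at rate $1/\sqrt{\log T}$, because the tails remain informative. \cite{dkp} and \cite{vphk} study moment-based methods and their limits in that model. The ideas of using tails and of matching moments come from this work. Here no distributional form is assumed, since the tail behavior comes from aggregation. In addition, the aggregate on which selection acts is seen only through a subsample, and a competing model must fit the data at all prices at once. The case $N=M$ of our estimation result is the counterpart of the rate of \cite{ma}.

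Section \ref{sec:posted} treats posted prices and Section \ref{sec:cont} continuous prices. Section \ref{sec:choice} gives the identified set for binary choice, and Section \ref{sec:est} considers estimation. Proofs are in the Appendix.

\section{A Demand Model with an Unknown Pricing Rule}\label{sec:posted}

In this section we describe the model and bound the identified set at a price that is charged with positive probability.

Consider a market with consumers $i=1,\dots,M$. Consumer $i$ has type $\eta_i$ and would demand $q(p,\eta_i)$ at price $p$. Prices, quantities and types may have any dimension. Let $\eta=(\eta_1,\dots,\eta_M)$. The \emph{pricing rule} is the conditional distribution of the market price $P$ given $\eta$. A \emph{structure} consists of a type distribution, a demand function and a pricing rule.

\begin{assumption}\label{a:iid}
The types $\eta_1,\dots,\eta_M$ are i.i.d. We observe $P$ and the demands $q(P,\eta_i)$ of $N\le M$ consumers drawn at random without replacement, independently of $(\eta,P)$.
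\end{assumption}

After a random relabeling, we may take the sample to be $i=1,\dots,N$ and the pricing rule to be symmetric in the consumers. Two structures satisfying Assumption \ref{a:iid} are \emph{observationally equivalent} if they give the same distribution of the observed variables.

The differenced equation $\Delta q_i=\beta\Delta p+\Delta\eta_i$ of \cite{mn} has this form when the $\Delta\eta_i$ are i.i.d., with $\Delta p$ as the price and $\Delta\eta_i$ as the type. Individual effects and supply shocks then enter only through the pricing rule. They may depend on each other and on the types in any way.

The object of interest is the distribution $F_p$ of $q(p,\eta_i)$ at a fixed price $p$. For a function $\varphi$ with values in $[0,1]$, write
\[
y(p,\eta_i)=\varphi(q(p,\eta_i)),\qquad y_i=y(P,\eta_i),\qquad \theta(p)=E[y(p,\eta_i)].
\]
Treating price as exogenous amounts to replacing $\theta(p)$ by $m=E[y_1\mid P=p]$. If $\pi=\Pr(P=p)>0$, a standard concentration argument, recalled in Lemma \ref{l:main}, gives
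\begin{equation}\label{eq:naive}
|m-\theta(p)|\le\sqrt{\frac{\log(1/\pi)}{2M}} .
\end{equation}
This order is attained by a seller who charges $p$ with probability $2/3$ when $M^{-1}\sum_i y(p,\eta_i)$ exceeds its mean and with probability $1/3$ otherwise. The following condition, which that seller satisfies, allows most of the bias to be removed.

\begin{assumption}\label{a:overlap}
For some $c\in(0,1/2]$, $\Pr(P=p\mid\eta)\ge c$ almost surely.
\end{assumption}

Assumption \ref{a:overlap} holds if, for example, costs or a promotion calendar lead to the price $p$ in a fraction $c$ of periods regardless of preferences. We need not know which periods these are. The assumption is imposed only on the structure that generates the data, and not on its competitors.

\begin{theorem}\label{t:upper}
Suppose Assumptions \ref{a:iid} and \ref{a:overlap} hold. If $F_p'$ is the distribution of demand at $p$ in any observationally equivalent structure, then
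\[
\sup_{\mathcal A}|F_p'(\mathcal A)-F_p(\mathcal A)|\le\frac{25\log(1/c)}{\sqrt{NM}} .
\]
\end{theorem}

The proof is constructive. For $t\in[0,1]$ define
\begin{equation}\label{eq:H}
H(z)=E\Big[\one\{P=p\}\prod_{i=1}^M\big(1+z(y_i-t)\big)\Big]
=\sum_{k=0}^M\binom Mk z^k\,E\Big[\one\{P=p\}\prod_{i=1}^k(y_i-t)\Big].
\end{equation}
For $0<z<1$, independence and overlap place $H(z)$ between $c$ and $1$ times $(1+z(\theta(p)-t))^M$. So $H(z)$ determines $\theta(p)$ up to about $\log(1/c)/(Mz)$. The data identify the terms of \eqref{eq:H} with $k\le N$. With $t=m$, the remaining terms are negligible as long as $z$ is a small multiple of $\sqrt{N/M}$.

Only a lower bound on market size is needed. A market with more than $M$ consumers can be viewed as one with $M$ consumers, the others being a source of randomness in the pricing rule.

A weaker bound holds when consumers are independent but not identically distributed, as when we follow the same households and condition on their individual effects. Let $F_i$ and $F_i'$ be the distributions of $i$'s demand at $p$ in the two structures. Let $\mathcal A_i$ be a set of positive $F_i$-probability attaining their total variation distance $d_i=F_i(\mathcal A_i)-F_i'(\mathcal A_i)$. The event that $P=p$ and each sampled demand lies in its $\mathcal A_i$ has probability at least $c\prod_iF_i(\mathcal A_i)$ and at most $\prod_iF_i'(\mathcal A_i)$. Hence $c\le\prod_i(1-d_i)$, and the average of the $d_i$ is at most $\log(1/c)/N$. This is again of order $1/M$ when $N$ is proportional to $M$.

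\section{A Demand Model with Continuous Prices}\label{sec:cont}

In this section we allow the price to be continuously distributed. A seller could then encode a great deal about preferences in the digits of the price. The law of demand is enough to prevent this from mattering much.

\begin{assumption}\label{a:cont}
\begin{enumerate}[(i)]
\item Price and quantity are scalar, $q(p,\eta_i)$ is nonincreasing in $p$, and $\varphi$ is nondecreasing.
\item On $J=[p_0-\bar\delta,p_0+\bar\delta]$ the function $\theta(\cdot)$ is Lipschitz with constant $\Lambda$, and for some $c>0$ we have $\Pr(P\in\mathcal P\mid\eta)\ge c|\mathcal P|$ almost surely for every interval $\mathcal P\subset J$.
\end{enumerate}
\end{assumption}

In the differenced linear model with $\beta\le0$, part (ii) holds if $\varphi$ is Lipschitz, types are bounded, and the density of the supply shock given $\eta$ is uniformly bounded away from zero on bounded sets. No orthogonality is required.

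\begin{theorem}\label{t:cont}
Suppose Assumptions \ref{a:iid} and \ref{a:cont} hold. There is a constant $C$, depending only on $(c,\Lambda,\bar\delta)$, such that every observationally equivalent structure satisfying Assumption \ref{a:cont}(i) has
\[
|\theta'(p_0)-\theta(p_0)|\le\frac{C\log(2M)}{\sqrt{NM}} .
\]
\end{theorem}

The competing structure may have a discontinuous demand curve and any pricing rule.

\section{A Discrete Choice Model}\label{sec:choice}

In this section we show that the order in Theorem \ref{t:upper} is sharp and find the leading constant. We use the simplest discrete choice model, so the lower bounds do not rely on unusual preferences.

Each consumer has a valuation $\eta_i\in\mathbb R$ with unknown distribution, and $y(p,\eta_i)=q(p,\eta_i)=\one\{\eta_i\ge p\}$. The seller chooses among $K\ge2$ prices $p_1<\dots<p_K$. Write $\theta_j=\theta(p_j)$ and suppose $1>\theta_1>\dots>\theta_K>0$. Market demand at $p_j$ is $B_j=\sum_{i=1}^M\one\{\eta_i\ge p_j\}$. Let
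\[
s_j(b)=\Pr(P=p_j\mid B_j=b).
\]
Given $B_j$, the probability of any pattern of sampled purchases at $p_j$ is a polynomial of degree $N$ in $B_j$, and these polynomials span all those of degree at most $N$. So two structures are observationally equivalent if and only if they agree on
\begin{equation}\label{eq:moments}
E[s_j(B_j)Q(B_j)]\qquad\text{for all $j$ and all polynomials $Q$ of degree at most $N$.}
\end{equation}
Fix a price $p_k$. The identified set $\Theta_k$ consists of the purchase probabilities at $p_k$ in all observationally equivalent structures of this form.

\begin{theorem}\label{t:lower}
Suppose Assumption \ref{a:iid} holds and $P$ is independent of $\eta$, with $\Pr(P=p_j)=\pi_j>0$. For each $\gamma\in(0,1)$ there is $a>0$, depending only on $\gamma$ and $(\theta_j,\pi_j)_{j\le K}$, such that for all $1\le N\le M$,
\[
\Big[\theta_k-\frac a{\sqrt{NM}},\ \theta_k+\frac a{\sqrt{NM}}\Big]\subset\Theta_k .
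\]
Each of these values is attained by a structure with $\Pr(P=p_j\mid\eta)\ge(1-\gamma)\pi_j$ for all $j$.
\end{theorem}

Thus an error of order $1/\sqrt{NM}$ cannot be detected even if the seller is known to use information on preferences only in a small fraction $\gamma$ of periods.

For the constant we let the market grow, and we allow the true price to be endogenous.

\begin{assumption}\label{a:limit}
The $\theta_j$ are fixed, $N\to\infty$ and $N/M\to0$. For each $j$ there is $\pi_j>0$ such that $s_j(b)\to\pi_j$ whenever $b/M\to\theta_j$.
\end{assumption}

The condition on $s_j$ holds for exogenous prices and also for market clearing. To see the latter, let $P$ be the lowest $p_j$ with $B_j/M\le S(p_j)+\varepsilon$, or $p_K$ if there is none. Suppose $S$ is increasing and $\varepsilon$ is independent of $\eta$ with a positive density. Then
\[
\Pr(P=p_j\mid\eta)=G_j(B_j/M)-G_{j-1}(B_{j-1}/M),
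\]
where $G_0=0$, $G_K=1$, and otherwise $G_j(x)=\Pr(\varepsilon\ge x-S(p_j))$. By the law of large numbers the condition holds with $\pi_j=G_j(\theta_j)-G_{j-1}(\theta_{j-1})$.

\begin{theorem}\label{t:exact}
Under Assumptions \ref{a:iid} and \ref{a:limit}, in Hausdorff distance,
\[
\sqrt{\frac{2NM}{\theta_k(1-\theta_k)}}\;(\Theta_k-\theta_k)\ \longrightarrow\ \Big[-\log\frac1{\pi_k},\ \log\frac1{\pi_k}\Big].
\]
\end{theorem}

This result describes what can be learned in a competitive market by an observer who is not willing to assume that it is competitive. The limit involves only the purchase probability at $p_k$ and the frequency of $p_k$. The proof of the outer bound uses only data at $p_k$, so to first order the purchases made at other prices add nothing.

\section{Estimation with Finitely Many Periods}\label{sec:est}

In this section we observe $T$ independent draws from the same structure, which may be periods or separate markets. Define
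\[
L=\min\Big\{N,\ 1+\Big\lfloor\frac{\log T}{\log(eM/N)}\Big\rfloor\Big\},
\qquad r=\frac1{\sqrt{NT}}+\frac1{\sqrt{LM}} .
\]
Up to a constant, $L$ is the number of moments of market demand that can be estimated.

\begin{theorem}\label{t:est}
Fix $\alpha\in(0,1/2)$ and $c\in(0,1/2]$.
\begin{enumerate}[(i)]
\item There are $C$ and $T_0$, depending only on $(\alpha,c)$, such that for all $N\le M$ and $T\ge T_0$ some estimator has $\Pr(|\hat\theta-\theta(p)|>Cr)\le\alpha$ in every structure satisfying Assumptions \ref{a:iid} and \ref{a:overlap}.
\item In the model of Section \ref{sec:choice} with $c<1/K$, there is $a>0$, depending only on $(\alpha,c,K)$, such that for all $N\le M$ and $T\ge1$ every estimator has $\Pr(|\hat\theta-\theta_k|>ar)>\alpha$ in some structure satisfying Assumption \ref{a:overlap} at every price.
\end{enumerate}
\end{theorem}

The estimator in (i) is explicit. It computes average demand $t$ at price $p$ from half of the periods. When $L$ is large it uses the other half to form an unbiased estimate $\hat H$ of the leading terms of \eqref{eq:H}, and reports $t+(\hat H^{1/M}-1)/z$. We have not tried to optimize its constants.

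The first term of $r$ is sampling error and the second is the cost of not knowing the pricing rule. If $T$ is at most a fixed power of $M/N$, then $L$ is bounded and no estimator improves on the order of the usual one. The order $1/\sqrt{NM}$ is reached when $\log T$ is of order $N\log(eM/N)$. In particular, $r$ is of order $1/M$ only if both $N$ and $\log T$ are at least of order $M$.

\section{Conclusion}

We have shown that independence across consumers, together with overlap, identifies individual demand to order $1/\sqrt{NM}$ with no instrument and no model of supply. The order is sharp, and we found its constant for binary choice and its counterpart for finitely many periods. With a sample proportional to the market, the order $1/M$ survives the loss of the supply model as a statement about identification. As a statement about estimation it survives only with exponentially many periods.

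Two questions remain open. We do not know whether the logarithm in Theorem \ref{t:cont} is needed, and Theorem \ref{t:exact} does not give the constant when $N/M$ has a positive limit.

{\small\singlespacing
}

\appendix
\section{Appendix}

\subsection*{Proof of Theorem \ref{t:upper}}

We first prove a lemma that also covers intervals of prices. A \emph{bracket} for a set of prices $\mathcal P$ is a pair of $[0,1]$-valued functions of the type with $y^-(\eta_i)\le y(p,\eta_i)\le y^+(\eta_i)$ for all $p\in\mathcal P$. Let $\theta^\pm$ be their means. Define $H$ by \eqref{eq:H} with the event $\{P\in\mathcal P\}$, and let $H_d$ be the sum of its terms with $k\le d$. The data determine $H_d$ for $d\le N$. We use Hoeffding's lemma, which states that $E[e^{x(y-Ey)}]\le e^{x^2/8}$ for $y\in[0,1]$ and real $x$.

\begin{lemma}\label{l:main}
Let $c\in(0,1/2]$ and $\ell=\log(1/c)$.
\begin{enumerate}[(a)]
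\item With $u=\sqrt{\log(1/\Pr(P\in\mathcal P))/(2M)}$, we have $\theta^--u\le E[y_1\mid P\in\mathcal P]\le\theta^++u$.
\item Let $1\le d\le M$, $|\theta^\pm-t|\le\frac13\sqrt{d/M}$ and $z=e^{-3}\sqrt{d/M}$. Then
\[
|H(z)-H_d(z)|\le e^{-2d}/19,\qquad H(z)\le(1+z(\theta^+-t))^M .
\]
If also $\Pr(P\in\mathcal P\mid\eta)\ge c$ and $d\ge\ell$, then $H(z)\ge c(1+z(\theta^--t))^M\ge e^{-2d}$.
\item Let $N\ge\ell$. Suppose two observationally equivalent structures have brackets whose means $\theta^\pm$ and $\theta'^{\pm}$ are all within $\frac13\sqrt{N/M}$ of $t$, and the first has $\Pr(P\in\mathcal P\mid\eta)\ge c$. Then $\theta^--\theta'^{+}\le25\ell/\sqrt{NM}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m=E[y_1\mid P\in\mathcal P]$. By symmetry and Jensen's inequality, for $x>0$,
\[
e^{xM(m-\theta^+)}\le E\big[e^{x\sum_i(y^+(\eta_i)-\theta^+)}\mid P\in\mathcal P\big]\le e^{Mx^2/8}/\Pr(P\in\mathcal P).
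\]
Optimizing over $x$ gives the upper bound. The lower bound is symmetric.

(b) Let $\zeta$ be complex with $|\zeta|=\sqrt{d/M}$. For $|v|\le1$ we have $|1+\zeta v|^2\le\exp(2v\operatorname{Re}\zeta+|\zeta|^2)$. Use $y^+$ if $\operatorname{Re}\zeta\ge0$ and $y^-$ otherwise. Then
\[
|H(\zeta)|\le e^{d/2}E\big[e^{\operatorname{Re}\zeta\sum_i(y^\pm(\eta_i)-t)}\big]\le e^{d/2+d/3+d/8}\le e^d .
\]
By Cauchy's estimate the $k$th term of $H(z)$ is at most $e^{d-3k}$ in absolute value. The terms with $k>d$ therefore sum to at most $e^{-2d}/(e^3-1)\le e^{-2d}/19$.

Each factor $1+z(y_i-t)$ is positive and increasing in $y_i$. Replacing $y_i$ by $y^+(\eta_i)$ and dropping the indicator gives the upper bound on $H(z)$. Replacing $y_i$ by $y^-(\eta_i)$ and conditioning on $\eta$ gives the lower bound. Finally, $c\ge e^{-d}$ and $(1+z(\theta^--t))^M\ge\exp(-2Mz|\theta^--t|)\ge e^{-d}$.

(c) Take $d=N$. The two structures have the same $H_N$, so (b) gives
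\[
\tfrac{17}{19}\,c\,(1+z(\theta^--t))^M\le(1+z(\theta'^{+}-t))^M .
\]
If $\theta^->\theta'^{+}$, taking logarithms yields
\[
\frac{Mz}{1+z}(\theta^--\theta'^{+})\le\ell+\log\frac{19}{17}\le1.17\,\ell .
\]
The claim follows from $Mz=e^{-3}\sqrt{NM}$, $z\le e^{-3}$ and $1.17(e^3+1)<25$.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $\varphi=\one_{\mathcal A}$ and $\mathcal P=\{p\}$, with the bracket $y^\pm=y(p,\cdot)$ in each structure. By (a), both $\theta(p)$ and $\theta'(p)$ are within $\sqrt{\ell/(2M)}$ of $m$. If $N<5\ell$, then $|\theta(p)-\theta'(p)|\le\sqrt{2\ell/M}\le\sqrt{10}\,\ell/\sqrt{NM}$. If $N\ge5\ell$, then $\sqrt{\ell/(2M)}\le\frac13\sqrt{N/M}$, so (c) applies with $t=m$. Applying it also to $1-\varphi$ completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{t:cont}}

\begin{proof}
Let $\delta=\bar\delta/(2\sqrt{NM})$. Since $c|J|\le1$ we have $c\delta\le1/4$. We use Lemma \ref{l:main} with $c\delta$ in place of $c$, so that $\ell=\log(1/(c\delta))\le C\log(2M)$. Put $u=\sqrt{\ell/(2M)}$.

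In both structures an interval $[p,p+\delta]\subset J$ has the bracket $y^-=y(p+\delta,\cdot)$, $y^+=y(p,\cdot)$. By (a),
\[
\theta'(p)\ge\theta(p+\delta)-2u,\qquad\theta'(p+\delta)\le\theta(p)+2u .
\]
It follows that
\begin{equation}\label{eq:crude}
|\theta'(p)-\theta(p)|\le\Lambda\delta+2u\qquad\text{whenever }|p-p_0|\le\delta .
\end{equation}
For such $p$, both $\theta(p)$ and $\theta'(p)$ are within $2\Lambda\delta+2u$ of $t=\theta(p_0)$.

Suppose $N\ge\ell$ and $2\Lambda\delta+2u\le\frac13\sqrt{N/M}$. Apply (c) to $\varphi$ on $[p_0,p_0+\delta]$ and to $1-\varphi$ on $[p_0-\delta,p_0]$. This gives
\[
\theta(p_0+\delta)-\frac{25\ell}{\sqrt{NM}}\le\theta'(p_0)\le\theta(p_0-\delta)+\frac{25\ell}{\sqrt{NM}},
\]
and the result follows from the Lipschitz condition. If either supposition fails, then $N\le C\log(2M)$. In that case $u\le C\log(2M)/\sqrt{NM}$, and the result follows from \eqref{eq:crude}.
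\end{proof}

\subsection*{Lemmas for the Discrete Choice Model}

Let $B$ be a sum of $M$ i.i.d. binary variables $y_i$ with mean $\theta$. Write $\mu_\theta$ for its mass function and $E_\theta$ for expectation. All means below lie in $[\kappa,1-\kappa]$ for a fixed $\kappa>0$. The likelihood ratio $V=\mu_\theta/\mu_{\theta'}$ satisfies
\begin{equation}\label{eq:V}
\log V(b)=\lambda(b-M\theta')-M\,\mathrm{kl}(\theta',\theta),\qquad\lambda=\log\frac{\theta(1-\theta')}{\theta'(1-\theta)},
\end{equation}
where $\mathrm{kl}(\theta',\theta)=O((\theta-\theta')^2)$ is the Bernoulli Kullback--Leibler divergence.

With $\sigma^2=\theta(1-\theta)$, the products $\chi_S=\prod_{i\in S}(y_i-\theta)/\sigma$ form an orthonormal basis for functions of $(y_1,\dots,y_M)$. We use the hypercontractive inequality \citep[Theorem 10.21]{od}: every polynomial $f$ of degree at most $d$ in the $y_i$ satisfies
\begin{equation}\label{eq:bonami}
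\|f\|_4\le\Gamma^d\|f\|_2,\qquad\Gamma=\sqrt3\,\kappa^{-1/4}.
\end{equation}

Say that a set $I$ of counts \emph{$\tau$-carries degree $d$} under $\theta$ if
\[
E_\theta\big[|Q(B)|\one\{B\notin I\}\big]\le\tau E_\theta|Q(B)|\qquad\text{for all polynomials $Q$ of degree at most $d$.}
\]
Part (b) of the next lemma is a binomial version of the restricted range inequality of \cite{ms}.

\begin{lemma}\label{l:range}
\begin{enumerate}[(a)]
\item The set $\{|b-M\theta|\le A\sqrt{dM}\}$ $\tau$-carries degree $d$ with $\tau=\sqrt2(\Gamma^2e^{-A^2})^d$.
\item Let $N\to\infty$ and $N/M\to0$, where $\theta$ may vary with $M$. For each $\epsilon>0$ the set $\{|b-M\theta|\le(1+\epsilon)\sigma\sqrt{2NM}\}$ $\tau$-carries degree $N$ with $\tau\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) H\"older's inequality gives $\|Q\|_2^2\le\|Q\|_1^{2/3}\|Q\|_4^{4/3}$, so \eqref{eq:bonami} implies $\|Q\|_2\le\Gamma^{2d}\|Q\|_1$. By Hoeffding's inequality the complement of the set has probability at most $2e^{-2A^2d}$. Now apply Cauchy--Schwarz.

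(b) Let $X=(B-M\theta)/(\sigma\sqrt{2NM})$ and regard $Q$ as a polynomial in $X$. The values of $X$ have spacing $\nu=1/(\sigma\sqrt{2NM})$, and $N\nu\to0$. By Stirling's formula, uniformly over lattice points in a bounded set,
\begin{equation}\label{eq:local}
\Pr(X=x)=\nu\exp(-Nx^2+o(N)).
\end{equation}
By (a), it suffices to bound the contribution of $1+\epsilon<|x|\le A$ for a large fixed $A$. All error terms below are uniform in $Q$.

The semicircle density $\frac2\pi\sqrt{1-v^2}$ on $[-1,1]$ has logarithmic potential $U(x)=\frac2\pi\int_{-1}^1\log|x-v|\sqrt{1-v^2}\,dv$. This function is even, with derivative $2x$ on $[-1,1]$ and $2(x-\sqrt{x^2-1})$ for $x>1$. Hence
\begin{equation}\label{eq:U}
U(x)-x^2=U(0)-2\int_1^{\max(1,|x|)}\sqrt{v^2-1}\,dv .
\end{equation}
For $j=0,\dots,N$ let $v_j$ be the $(j+\frac12)/(N+1)$ quantile of this density. Consecutive $v_j$ are at least $1/N$ apart. Among the lattice points within $1/(4N)$ of $v_j$, let $x_j$ minimize $|Q|$. There are at least $1/(4N\nu)$ such points, so \eqref{eq:local} gives
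\[
|Q(x_j)|\le E|Q(X)|\,\exp(Nx_j^2+o(N)).
\]

The empirical distribution of the $x_j$ converges to the semicircle law. So for fixed $\delta>0$, $N^{-1}\sum_i\log\max(|x-x_i|,\delta)$ converges uniformly on bounded sets. Its limit is at least $U(x)$, and equals $U(x)$ when $|x|\ge1+\delta$. Since $|x_i-x_j|\ge|i-j|/(2N)$, removing the truncation from the terms $i\ne j$ at $x=x_j$ costs at most $\frac2N\sum_{1\le n\le2N\delta}\log(2N\delta/n)\le4\delta$. As $\delta$ is arbitrary,
\[
\prod_{i\ne j}|x_j-x_i|\ge e^{NU(x_j)-o(N)},\qquad
\prod_{i\ne j}|x-x_i|\le e^{NU(x)+o(N)}\quad(1+\epsilon<|x|\le A).
\]
Lagrange interpolation at $x_0,\dots,x_N$, together with \eqref{eq:local} and \eqref{eq:U}, now gives
\[
\Pr(X=x)|Q(x)|\le\nu\,E|Q(X)|\exp\Big(-2N\int_1^{1+\epsilon}\sqrt{v^2-1}\,dv+o(N)\Big)
\]
for these $x$. There are $O(1/\nu)$ such lattice points, which proves (b).
\end{proof}

The next lemma changes the purchase probability while preserving the moments in \eqref{eq:moments}.

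\begin{lemma}\label{l:match}
Suppose $I$ $\tau$-carries degree $d$ under both $\theta$ and $\theta'$, with $\tau\le1/2$. Let $s$ take values in $[0,1]$ and let $\bar\pi=E_\theta[s(B)]$. Then there is a function
\[
h=sV\one_I+\bar\pi\one_{I^c}+\omega,\qquad\max|\omega|\le\tau\big(1+2\max_IV\big),
\]
with $E_{\theta'}[hQ]=E_\theta[sQ]$ for all $Q$ of degree at most $d$.
\end{lemma}

\begin{proof}
We have $E_\theta|Q|\le2E_\theta[|Q|\one_I]\le2(\max_IV)E_{\theta'}|Q|$. So the linear functional
\[
Q\mapsto E_\theta[sQ\one_{I^c}]-\bar\pi E_{\theta'}[Q\one_{I^c}]
\]
has norm at most $\tau(1+2\max_IV)$ on the polynomials of degree at most $d$ in $L^1(\mu_{\theta'})$. By the Hahn--Banach theorem it equals $E_{\theta'}[\omega Q]$ for some $\omega$ bounded by that norm. Substitution gives the claim.
\end{proof}

The functions $s_1,\dots,s_K$ must also come from a single pricing rule. This is a feasibility problem like that for reduced form auctions \citep{border}, here with dependent counts.

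\begin{lemma}\label{l:rule}
Let $(y_i,y_i')$ be i.i.d. binary pairs with means in $[\kappa,1-\kappa]$ and correlation $\rho$, where $\rho^2\le1-\kappa$. Let $B=\sum_iy_i$ and $B'=\sum_iy_i'$. For each $\epsilon>0$ there is $\delta>0$, depending only on $(\kappa,\epsilon)$, with the following property. If $h(B)$ and $g(B')$ take values in $[\epsilon,1-\epsilon]$, have the same mean $\bar\pi$, and satisfy $E|h-\bar\pi|+E|g-\bar\pi|\le\delta$, then there is $Z=Z(B,B')\in[0,1]$ with $E[Z\mid B]=h$ and $E[Z\mid B']=g$.
\end{lemma}

\begin{proof}
Form a network with capacity $h(b)\Pr(B=b)$ from the source to $b$, capacity $\Pr(B=b,B'=b')$ from $b$ to $b'$, and capacity $g(b')\Pr(B'=b')$ from $b'$ to the sink. A flow of value $\bar\pi$ gives the required $Z$. By the max-flow min-cut theorem, one exists if
\begin{equation}\label{eq:cut}
E[h\one_{\mathcal A}]\le E[g\one_{\mathcal B}]+\Pr(\mathcal A\setminus\mathcal B)
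\end{equation}
for all events $\mathcal A$ determined by $B$ and $\mathcal B$ determined by $B'$. Let $\alpha_1=\Pr(\mathcal A)$ and $\alpha_2=\Pr(\mathcal B)$.

The two orthonormal bases satisfy $E[\chi_S\chi'_{S'}]=\rho^{|S|}\one\{S=S'\}$. Let $f$ be the part of $\one_{\mathcal A}$ of degree at most $n$. By \eqref{eq:bonami}, $\|f\|_2^2=E[f\one_{\mathcal A}]\le\alpha_1^{3/4}\Gamma^n\|f\|_2$. Expanding both indicators and using Cauchy--Schwarz gives
\begin{equation}\label{eq:small}
\Pr(\mathcal A\cap\mathcal B)\le\big(\Gamma^{2n}\alpha_1^{1/2}+(1-\kappa)^n\big)^{1/2}\sqrt{\alpha_1\alpha_2}.
\end{equation}
Choose $n$, and then $\alpha_0\in(0,1/2)$, so that $\Gamma^{2n}\alpha_0^{1/2}+(1-\kappa)^n\le\epsilon^3$.

Suppose $\alpha_1\le\alpha_0$. If $\alpha_2\ge\alpha_1/\epsilon$, then $E[g\one_{\mathcal B}]\ge\alpha_1$ and \eqref{eq:cut} holds. Otherwise \eqref{eq:small} gives $\Pr(\mathcal A\setminus\mathcal B)\ge(1-\epsilon)\alpha_1\ge E[h\one_{\mathcal A}]$. The case $\alpha_1\ge1-\alpha_0$ follows, because \eqref{eq:cut} is unchanged when $(h,g,\mathcal A,\mathcal B)$ is replaced by $(1-h,1-g,\mathcal A^c,\mathcal B^c)$.

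In the remaining case, the right side of \eqref{eq:cut} minus the left side is at least
\[
\bar\pi\Pr(\mathcal B\setminus\mathcal A)+(1-\bar\pi)\Pr(\mathcal A\setminus\mathcal B)-\delta\ge\epsilon\operatorname{Var}(\one_{\mathcal A}-\one_{\mathcal B})-\delta .
\]
The basis expansion shows that the two indicators have correlation at most $|\rho|$. So the variance is at least $(1-\rho^2)\operatorname{Var}(\one_{\mathcal A})\ge\kappa\alpha_0(1-\alpha_0)$. Take $\delta=\epsilon\kappa\alpha_0(1-\alpha_0)$.
\end{proof}

For purchase indicators at two prices with $\theta_j>\theta_k$, we have $1-\rho^2=(\theta_j-\theta_k)/(\theta_j(1-\theta_k))\ge\theta_j-\theta_k$. So Lemma \ref{l:rule} applies to every pair $(B_k,B_j)$ when the purchase probabilities lie in $[\kappa,1-\kappa]$ and are at least $\kappa$ apart.

\paragraph{Construction of a pricing rule.} Suppose we are given targets $h_j(B_j)$ whose means $\bar\pi_j>0$ sum to one. For $j\ne k$ put
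\[
w_j=\bar\pi_j/(1-\bar\pi_k),\qquad g_j=1-h_j/w_j,
\]
so that $g_j$ has mean $\bar\pi_k$. Suppose $Z_j\in[0,1]$ has $E[Z_j\mid B_k]=h_k$ and $E[Z_j\mid B_j]=g_j$. Let the seller draw $j\ne k$ with probability $w_j$, and then charge $p_k$ with probability $Z_j$ and $p_j$ otherwise. This rule has $\Pr(P=p_j\mid B_j)=h_j$ for every $j$, including $j=k$.

\subsection*{Proof of Theorem \ref{t:lower}}

\begin{proof}
We match moments up to any degree $1\le d\le M$. The theorem is the case $d=N$.

Write $\theta=\theta_k$ and $\pi=\pi_k$. Choose $\kappa$ so that the $\theta_j$ lie in $[2\kappa,1-2\kappa]$ and are at least $2\kappa$ apart. Let $|\theta'-\theta|\le a/\sqrt{dM}$ with $a\le\kappa$. Replacing $\theta_k$ by $\theta'$ preserves the order of the purchase probabilities, so some distribution of valuations generates the new vector.

Let $I=\{|b-M\theta|\le(A+1)\sqrt{dM}\}$. Since $M|\theta'-\theta|\le\sqrt{dM}$, Lemma \ref{l:range}(a) shows that $I$ $\tau$-carries degree $d$ under both $\theta$ and $\theta'$, with $\tau=\sqrt2(\Gamma^2e^{-A^2})^d$. By \eqref{eq:V}, $|\log V|\le Ca(A+3)$ on $I$, where $C$ depends only on $\kappa$. Apply Lemma \ref{l:match} with $s\equiv\pi$ to obtain $h$. By taking $A$ large and then $a$ small we can make $\max|h-\pi|$ as small as we wish, uniformly in $d$ and $M$.

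Lemma \ref{l:rule} therefore applies, under the new valuations, to the pair $\pi+(h-\pi)/\gamma$ and $g\equiv\pi$. For each $j\ne k$ let $\tilde Z_j$ be the resulting function of $(B_k,B_j)$, and put $Z_j=(1-\gamma)\pi+\gamma\tilde Z_j$. Then $E[Z_j\mid B_k]=h$ and $E[Z_j\mid B_j]=\pi$. The construction above gives a rule with $s_k'=h$ and $s_j'\equiv\pi_j$ for $j\ne k$. The moments in \eqref{eq:moments} agree up to degree $d$. Finally, $Z_j\ge(1-\gamma)\pi$ and $1-Z_j\ge(1-\gamma)(1-\pi)$, so each $p_j$ has probability at least $(1-\gamma)\pi_j$ given $\eta$.
\end{proof}

\subsection*{Proof of Theorem \ref{t:exact}}

\begin{proof}
Write $\theta,\pi,s$ for $\theta_k,\pi_k,s_k$, and let $\sigma^2=\theta(1-\theta)$. Assumption \ref{a:limit} implies that $\bar\pi_j=\Pr(P=p_j)\to\pi_j$. It also implies that $s_j\to\pi_j$ uniformly on $\{|b-M\theta_j|\le A\sqrt{NM}\}$ for each fixed $A$.

\emph{Outer bound.} Take any sequence $\theta'\in\Theta_k$. By \eqref{eq:naive}, $\Delta=|\theta-\theta'|=O(M^{-1/2})$. The argument uses only \eqref{eq:moments} at $p_k$, so by exchanging purchase and nonpurchase we may assume $\theta'\le\theta$.

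Let $\psi_j=\binom Mj^{-1/2}\sum_{|S|=j}\chi_S$, with the $\chi_S$ formed under $\theta'$. These are the orthonormal Krawtchouk polynomials in $B$. With $\sigma'^2=\theta'(1-\theta')$, the identity $(y_i-\theta')^2=\sigma'^2+(1-2\theta')(y_i-\theta')$ gives
\[
(B-M\theta')\psi_j=\sigma'\sqrt{(j+1)(M-j)}\,\psi_{j+1}+(1-2\theta')j\,\psi_j+\sigma'\sqrt{j(M-j+1)}\,\psi_{j-1}.
\]
We use a test polynomial concentrated near the extreme Krawtchouk zero, an idea familiar from \cite{mrrw}. Put $n=\lfloor N/2\rfloor$, $v=\lfloor\sqrt n\rfloor$ and $R=v^{-1/2}\sum_{j=n-v+1}^n\psi_j$. Then $R^2$ has degree at most $N$, $E_{\theta'}[R^2]=1$, and
\[
E_{\theta'}[R^2(B-M\theta')]=\frac{2\sigma'}v\sum_{j=n-v+1}^{n-1}\sqrt{(j+1)(M-j)}+O(N)=(1+o(1))\,\sigma\sqrt{2NM}.
\]
Apply Jensen's inequality under the probability $R^2\mu_{\theta'}$. In \eqref{eq:V} we have $\lambda=(1+o(1))\Delta/\sigma^2$ and $M\,\mathrm{kl}(\theta',\theta)=O(\Delta\sqrt M)$, so
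\[
\log E_\theta[R^2]=\log E_{\theta'}[R^2V]\ge E_{\theta'}[R^2\log V]=(1+o(1))\,\Delta\sqrt{2NM}/\sigma .
\]
On the other hand, Lemma \ref{l:range}(a) with a large fixed $A$, followed by \eqref{eq:moments}, gives
\[
(\pi-o(1))E_\theta[R^2]\le E_\theta[sR^2]=E_{\theta'}[s'R^2]\le1 .
\]
Hence $\Delta\sqrt{2NM}/\sigma\le\log(1/\pi)+o(1)$.

\emph{Inner bound.} Fix $x$ with $|x|<\log(1/\pi)$, and choose $\epsilon>0$ with $(1+2\epsilon)|x|<\log(1/\pi)$. Let
\[
\theta'=\theta+x\sigma/\sqrt{2NM},\qquad I=\{|b-M\theta|\le(1+2\epsilon)\sigma\sqrt{2NM}\}.
\]
For large $M$, some distribution of valuations has purchase probability $\theta'$ at $p_k$ and $\theta_j$ at each other price. Since $M|\theta'-\theta|=o(\sqrt{NM})$, Lemma \ref{l:range}(b) shows that $I$ $\tau$-carries degree $N$ under both $\theta$ and $\theta'$, with $\tau\to0$. By \eqref{eq:V}, $|\log V|\le(1+2\epsilon)|x|+o(1)$ on $I$, and $\log V(B)\to0$ in probability under $\theta'$.

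Let $h_k$ be given by Lemma \ref{l:match}. Because $\pi e^{(1+2\epsilon)|x|}<1$, its values stay bounded away from $0$ and $1$. Its mean is $\bar\pi_k$, and $E_{\theta'}|h_k-\bar\pi_k|\to0$ by bounded convergence.

For $j\ne k$, apply the same argument at $p_j$ with $x=0$. This gives $h_j$ with the same moments as $s_j$ up to degree $N$ and with $\max|h_j-\pi_j|\to0$. The functions $g_j=1-h_j/w_j$ then converge uniformly to $\pi$. For large $M$, Lemma \ref{l:rule} applies to each pair $(h_k,g_j)$, and the construction gives a pricing rule with $s_j'=h_j$ for all $j$. By \eqref{eq:moments}, $\theta'\in\Theta_k$.

Applying the inner bound on a finite grid of values of $x$, and combining it with the outer bound, gives Hausdorff convergence.
\end{proof}

\subsection*{Proof of Theorem \ref{t:est}}

\begin{proof}
(i) Write $\theta=\theta(p)$ and $\ell=\log(1/c)$. Constants depend only on $(\alpha,c)$.

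Let $t$ be the average of the sampled $y_i$ over those of the first $\lfloor T/2\rfloor$ periods in which $P=p$, with $t=0$ if there are none. Given $P=p$, the sample average in one period has mean $m$. Its variance is at most $c^{-1}\operatorname{Var}(N^{-1}\sum_{i\le N}y(p,\eta_i))\le1/(4cN)$. For large $T_0$ there are at least $cT/4$ such periods with probability at least $1-\alpha/4$. By Chebyshev's inequality and \eqref{eq:naive}, with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:pilot}
|t-\theta|\le C_1\big((NT)^{-1/2}+M^{-1/2}\big).
\end{equation}
Let $d=\lfloor(L-1)/8\rfloor$. If $d<\max(1,\ell,36C_1^2)$, then $L$ is bounded by a constant and $\hat\theta=t$ suffices.

Otherwise $L\ge2$, so $NT\ge M$, and \eqref{eq:pilot} implies $|t-\theta|\le\frac13\sqrt{d/M}$. Condition on such a $t$ and let $z=e^{-3}\sqrt{d/M}$. Let $e_k$ be the $k$th elementary symmetric polynomial in $y(p,\eta_i)-t$, $i\le N$, which is observed when $P=p$. Let $\hat H$ be the average over the remaining periods of
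\[
Y=\one\{P=p\}\sum_{k=0}^dz^k\frac{\binom Mk}{\binom Nk}\,e_k .
\]
Then $E[\hat H]=H_d(z)$. To bound the variance, note that for $|\zeta|=\sqrt{d/N}$,
\[
\Big\|\prod_{i\le N}\big(1+\zeta(y(p,\eta_i)-t)\big)\Big\|_2\le\big(1+2|\zeta||\theta-t|+|\zeta|^2\big)^{N/2}\le e^d .
\]
Cauchy's formula gives $\|e_k\|_2\le e^d(N/d)^{k/2}$. Since $\binom Mk/\binom Nk\le(eM/N)^k$,
\[
\|Y\|_2\le e^d\sum_{k\le d}\big(e^{-2}\sqrt{M/N}\big)^k\le2e^d(M/N)^{d/2}.
\]
Let $G=(1+z(\theta-t))^M$. By Lemma \ref{l:main}(b), $e^{-2d}\le cG\le H(z)\le G$ and $|H(z)-H_d(z)|\le cG/19$. Using $(eM/N)^{L-1}\le T$,
\[
\frac{\operatorname{Var}(\hat H)}{(cG)^2}\le\frac{8(eM/N)^{6d}}T\le8T^{-1/4}.
\]
For large $T_0$ we therefore have $|\hat H-H_d(z)|\le cG/3$ with probability at least $1-\alpha/2$. On that event $cG/2\le\hat H\le2G$, so $\xi=\log(\hat H/G)$ satisfies $|\xi|\le2\ell\le M/4$. Set $\hat\theta=t+(\hat H^{1/M}-1)/z$, or $\hat\theta=t$ if $\hat H\le0$. Then
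\[
|\hat\theta-\theta|=(1+z(\theta-t))\frac{|e^{\xi/M}-1|}z\le\frac{4e^3\ell}{\sqrt{dM}}\le\frac C{\sqrt{LM}} .
\]

(ii) We compare pairs of structures. If their $T$-period distributions are less than $1-2\alpha$ apart in total variation, then under one of them any estimator misses by at least half their separation in $\theta_k$ with probability greater than $\alpha$. By Pinsker's inequality it is enough to make the $T$-period Kullback--Leibler divergence a small constant. In each pair, the first structure has $\theta_j=1-j/(K+1)$ and an exogenous price with $\pi_j=1/K$. Write $\theta=\theta_k$ and $\pi=1/K$.

For the first term of $r$, keep the price exogenous and move $\theta$ by $a/\sqrt{NT}$. The divergence is at most $Ca^2$.

For the second term, use the proof of Theorem \ref{t:lower} with $d=L$, $\gamma=1-cK$ and $\theta'=\theta+a/\sqrt{LM}$. Both structures satisfy Assumption \ref{a:overlap} at every price. If $L=N$ they are observationally equivalent, so suppose $L<N$. Then $(eM/N)^L>T$.

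The observed distributions differ only on $\{P=p_k\}$. There the likelihood ratio of all $M$ purchases is $1+W(B)$, where
\[
W=\frac h{\pi V}-1=\Big(\frac1V-1\Big)\one_{I^c}+\frac\omega{\pi V}.
\]
We have $E_\theta[V^{-4}]=(1+O((\theta-\theta')^2))^M\le C$ and $\mu_\theta(I^c)\le2e^{-2A^2L}$. Also $\max|\omega|\le5\tau$ once $a$ is small. Hence $\|W\|_2\le C(e^{-A^2L/2}+\tau)$ under $\theta$. Given $\epsilon>0$, taking $A$ large and then $a$ small makes $\|W\|_2^2\le\epsilon e^{-L}$.

The function $W$ is symmetric and orthogonal to the polynomials in $B$ of degree at most $L$. So its coefficient on $\chi_S$ depends only on $|S|$ and vanishes for $|S|\le L$. Conditioning on the sampled purchases keeps a fraction $\binom Nj/\binom Mj\le(N/M)^j$ of the sets of size $j$. The one-period $\chi^2$ divergence is therefore at most
\[
E_\theta\big[E_\theta[W\mid y_1,\dots,y_N]^2\big]\le(N/M)^L\|W\|_2^2\le\epsilon\Big(\frac N{eM}\Big)^L\le\frac\epsilon T .
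\]
The $T$-period Kullback--Leibler divergence is then at most $\epsilon$. One of the two terms of $r$ is at least $r/2$, so (ii) follows after decreasing $a$.
\end{proof}

\end{document}
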